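# A SHARP HÖLDER THRESHOLD FOR AN EXPLICIT EXTRAGRADIENT METHOD FOR EQUILIBRIUM PROBLEMS UNDER A SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the Lipschitz-type condition can be weakened in Muangchoo's explicit extragradient method when its step size rule is left unchanged. We assume that the bifunction has a Lipschitz gradient in its second variable, that the anchoring weights $\delta_n$ are nonincreasing, and that a strict sign condition holds. In finite dimensions, the sign condition is satisfied if the origin is interior to the feasible set and the gradient vanishes at no solution. If the gradient is $\nu$-Hölder in the first variable, the step sizes stay above $c\delta_n^{1-\nu}$, and this order is attained. For solvable pseudomonotone problems with the usual weak semicontinuity, strong convergence is guaranteed for all admissible Mann weights exactly when $\nu>1/2$. For monotone problems and regular weights, uniform continuity is enough. If the sign condition is made nonstrict, no exponent $\nu<1$ is enough. When the origin is feasible, however, one extra variable always enforces the strict condition.

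## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ satisfy $f(y,y)=0$ on $C$. The *equilibrium problem* asks for $p\in C$ with
$$f(p,y)\ge0\quad\forall\,y\in C.\tag{EP}$$
We denote its solution set by $S$ and work with the following conditions.

**(H1)** $S\neq\emptyset$, and $f(y,p)\le0$ for all $y\in C$ and $p\in S$. Every solvable pseudomonotone problem has this property.

**(H2)** Each $f(x,\cdot)$ is convex and differentiable, and its gradient $G(x,\cdot)$ satisfies
$$\|G(x,y)-G(x',y')\|\le\omega(\|x-x'\|)+M\|y-y'\|\quad\forall\,x,x',y,y'\in H.$$
Here $M\ge0$, and $\omega$ is continuous, concave and nondecreasing with $\omega(0)=0$. We call $f$ *$\nu$-Hölder* if $\omega(t)=L(t+t^\nu)$ with $0<\nu<1$.

Put $Ax=G(x,x)$. A bounded sequence $\{y_k\}\subset C$ is *stationary* if $\|g_k-Ay_k\|\to0$ for some $g_k\in-N_C(y_k)$, where $N_C$ is the normal cone.

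**(H3)** Weak cluster points of stationary sequences belong to $S$.

**(H4)** Every stationary sequence satisfies $\limsup_k\langle Ay_k,y_k\rangle<0$.

For a variational inequality, where $f(x,y)=\langle Ax,y-x\rangle$, condition (H2) just says that $A$ is uniformly continuous. In finite dimensions, (H3) is automatic and (H4) says that $\langle Ap,p\rangle<0$ on $S$.

Muangchoo [8] combined the half-space step of Censor, Gibali and Reich [3], a step size rule of the form used by Yang and Liu [13], and a Mann step that shrinks the iterate towards the origin. Theorem 3.2 of [8] asserts strong convergence to the minimum-norm solution under the Lipschitz-type condition
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1.1}$$
This condition keeps the step sizes away from zero. Without it, they may become so small that the shrinking dominates.

Non-Lipschitz problems are usually treated by prescribed vanishing steps [2] or by a line search [5, 10]. Adaptive rules without line search are available under local Lipschitz continuity [7, 9] and generalized smoothness [4]. The work closest to ours is that of Wang, Liu and Yang [11], who study a self-adaptive Tseng method for uniformly continuous operators. Their method has no anchoring term, and their strong convergence theorem in infinite dimensions needs an additional growth condition. This leaves the following problem.

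**Question.** How much continuity does the algorithm of [8] need in order to find the minimum-norm solution?

We give the following answers for nonincreasing $\{\delta_n\}$.

(i) Under (H1), (H2) and (H4), the step sizes satisfy $\chi_n/\delta_n\to\infty$. If $f$ is $\nu$-Hölder, then $\chi_n\ge c\delta_n^{1-\nu}$ (Theorem 3.3).

(ii) Under (H1)–(H4), the algorithm converges strongly if $\nu>1/2$. For monotone $f$ and weights satisfying (3.11), it converges for every modulus $\omega$ (Theorem 3.4). If $0\in C$, one extra variable makes (H4) unnecessary (Corollary 4.1).

(iii) The order $\delta_n^{1-\nu}$ is attained. For every $\nu\le1/2$, convergence fails on a monotone problem satisfying (H1)–(H4), with admissible oscillating Mann weights (Example 5.1).

(iv) If $<$ is replaced by $\le$ in (H4), convergence can fail for every $\nu<1$, even for a monotone problem with the weights used in the experiments of [8] (Example 5.2).

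The lower bound rests on two facts. Under (H4), the rule of [8] eventually cuts the step size by at most a bounded factor at a time. Also, a small step size can be cut only at an iterate with a very small residual, and the shrinking keeps the residual from becoming that small again.

Section 2 collects preliminary facts, and Section 3 proves the lower bound and the convergence theorem. Section 4 gives applications. Section 5 contains the examples.

## 2. Preliminaries

We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. Under (H2),
$$f(x,y)\ge\langle Ax,y-x\rangle\quad(x\in C,\ y\in H),\tag{2.1}$$
and $S$ consists of the points $p\in C$ with $-Ap\in N_C(p)$. In particular, $A$ is monotone on $C$ if $f$ is monotone.

By Minty's argument [6], a point $p\in C$ with $\langle Av,p-v\rangle\le0$ for all $v\in C$ lies in $S$: let $v$ tend to $p$ along segments. Under (H1) the converse also holds, by (2.1). Hence $S$ is closed and convex, and $x^*=P_S(0)$ is well defined.

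**Lemma 2.1.** *Assume* (H1) *and* (H2).

(i) *Condition* (H3) *holds if $\dim H<\infty$, or if $f$ is monotone, or if $f(\cdot,v)$ is weakly sequentially upper semicontinuous on $C$ for each $v\in C$, as assumed in* [8].

(ii) *Suppose that* (H3) *holds and $A$ is weakly sequentially continuous on $C$. Then* (H4) *is equivalent to $\langle Ap,p\rangle<0$ for all $p\in S$. This is the case if $0\in\operatorname{int}C$ and $A$ has no zero in $S$.*

*Proof.* Let $\{y_k\}$ be stationary with $y_k\rightharpoonup p$. For $v\in C$,
$$f(y_k,v)\ge\langle Ay_k,v-y_k\rangle\ge-o(1).\tag{2.2}$$
Passing to the limit proves the first and third cases of (i). If $f$ is monotone, then $\langle Av,y_k-v\rangle\le f(v,y_k)\le o(1)$, and Minty's argument applies.

For (ii), taking $v=p$ in (2.2) gives $\limsup\langle Ay_k,y_k\rangle\le\langle Ap,p\rangle$. Applying this to subsequences proves one implication, and constant sequences prove the other. Finally, if $C$ contains the ball of radius $r$ about $0$, then $\langle Ap,p\rangle\le-r\|Ap\|$ on $S$. □

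**Lemma 2.2** ([12]). *Let $\delta_n\in(0,1)$ with $\sum\delta_n=\infty$, and let $e_n\ge0$ be summable. Suppose that real sequences satisfy*
$$s_{n+1}\le(1-\delta_n)s_n+\delta_nb_n+e_n,\qquad\limsup b_n\le\bar b\in\mathbb R.$$
*Then $\limsup s_n\le\bar b$.*

This is the usual form of the lemma, applied to $(s_n-\bar b)_+$.

**Lemma 2.3** ([1]). *Let $A$ be continuous and monotone on $C$, and let $S\ne\emptyset$. For each $\varepsilon>0$ there is a unique $q_\varepsilon\in C$ with $-(Aq_\varepsilon+\varepsilon q_\varepsilon)\in N_C(q_\varepsilon)$. Moreover, $\|q_\varepsilon\|\le\|x^*\|$, and $q_\varepsilon\to x^*$ as $\varepsilon\to0$.*

## 3. Main Results

Under (H2), the method of [8] takes the following form. We omit its stopping test $x_n=y_n$, so the sequence is always infinite. The test is never met in our examples.

**Algorithm 1.**

**Step 0.** Choose $x_0\in C$, $\mu\in(0,1)$ and $\chi_0>0$. Choose *admissible* weights: $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum\delta_n=\infty$, and $0<a<\gamma_n<b\le1-\delta_n$.

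**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\chi_nf(x_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 2.** Put $g_n=G(x_n,y_n)+(y_n-x_n)/\chi_n$ and $H_n=\{v:\langle g_n,v-y_n\rangle\ge0\}$. Compute
$$z_n=\arg\min_{y\in H_n}\{\chi_nf(y_n,y)+\tfrac12\|x_n-y\|^2\}.$$

**Step 3.** Put $x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_nz_n$.

**Step 4.** Put $u_n=\|x_n-y_n\|$, $w_n=\|z_n-y_n\|$ and $D_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)$. Set
$$\chi_{n+1}=\begin{cases}\min\Big\{\chi_n,\dfrac{\mu(u_n^2+w_n^2)}{2D_n}\Big\}&\text{if }D_n>0,\\ \chi_n&\text{otherwise.}\end{cases}$$

The optimality condition in Step 1 reads $-g_n\in N_C(y_n)$. Consequently $C\subset H_n$, and
$$y_n=P_C(x_n-\chi_nG(x_n,y_n)),\qquad\|g_n-Ay_n\|\le\omega(u_n)+u_n/\chi_n.\tag{3.1}$$
We call $n$ a *reduction* if $\chi_{n+1}<\chi_n$, and write $\mathcal R$ for the set of reductions.

**Lemma 3.1.** *Assume* (H2). *For all $n$ and all $v\in C$,*
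$$w_n\le\chi_n\omega(u_n),\qquad D_n\le\omega(u_n)w_n+\tfrac M2w_n^2,\tag{3.2}$$
$$\|z_n-v\|^2\le\|x_n-v\|^2-u_n^2-w_n^2+2\chi_nD_n+2\chi_nf(y_n,v).\tag{3.3}$$
*If $\|g_n\|>2\omega(u_n)+Mw_n$, then also $\chi_nD_n\le(1+M\chi_n)w_n^2$.*

*Proof.* We drop the index. By the optimality of $z$, there is $\lambda\ge0$ with
$$\chi G(y,z)+z-x=\chi\lambda g,\qquad\lambda\langle g,z-y\rangle=0.$$
Subtracting $\chi G(x,y)+y-x=\chi g$ gives
$$z-y=\chi\big(G(x,y)-G(y,z)\big)+\chi(\lambda-1)g.\tag{3.4}$$
Therefore
$$w^2=\chi\langle G(x,y)-G(y,z),z-y\rangle-\chi\langle g,z-y\rangle.\tag{3.5}$$
Since $z\in H_n$ and $G(y,\cdot)$ is monotone, the right side is at most $\chi\langle G(x,y)-G(y,y),z-y\rangle\le\chi\omega(u)w$. This bounds $w$. The bound on $D$ follows from (2.1) and
$$f(x,z)-f(x,y)\le\langle G(x,y),z-y\rangle+\tfrac M2w^2.$$

If $\lambda=0$, then (3.4) gives $\|g\|\le2\omega(u)+Mw$. Under the hypothesis of the last assertion we thus have $\lambda>0$, so $\langle g,z-y\rangle=0$. Add the inequality $-f(y,z)\le\langle G(y,z),y-z\rangle+\frac M2w^2$ to the last display and use (3.5). This gives $\chi D\le(1+M\chi)w^2$.

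Finally, convexity and the two optimality conditions yield
$$\chi\big(f(y,v)-f(y,z)\big)\ge\langle x-z,v-z\rangle,\qquad\chi\big(f(x,z)-f(x,y)\big)\ge\langle x-y,z-y\rangle.$$
Adding these and expanding the inner products proves (3.3), as in [8]. □

The next lemma adapts two observations of Wang, Liu and Yang [11, Lemmas 4.2 and 4.3]: residuals are small at reductions, and the errors caused by reductions telescope.

**Lemma 3.2.** *Assume* (H1) *and* (H2). *Put $\beta=\sqrt{2/\mu}$ and $\kappa=(1-\mu)/2$.*

(i) *If $n\in\mathcal R$ and $\chi_n$ is below a constant depending only on $\mu,M,\omega$, then $u_n\le1$ and $u_n\le\beta\chi_n\omega(u_n)$. In the $\nu$-Hölder case, $u_n\le(2\beta L\chi_n)^{1/(1-\nu)}$.*

(ii) *There is a summable sequence $e_n\ge0$ such that, for all $v\in C$,*
$$\|z_n-v\|^2\le\|x_n-v\|^2-\kappa(u_n^2+w_n^2)+2\chi_nf(y_n,v)+e_n.\tag{3.6}$$

(iii) *The sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded.*

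*Proof.* (i) If $n\in\mathcal R$ and $M\chi_n\le\mu$, then (3.2) gives
$$\mu u_n^2<2\chi_nD_n-\mu w_n^2\le2\chi_n^2\omega(u_n)^2.$$
Concavity gives $\omega(t)\le\omega(1)t$ for $t\ge1$. So $u_n\ge1$ is impossible once $\beta\chi_n\omega(1)\le1$. The Hölder bound follows from $\omega(u_n)\le2Lu_n^\nu$.

(ii) Put $e_n=\big(2\chi_nD_n-(1-\kappa)(u_n^2+w_n^2)\big)_+$, so that (3.3) implies (3.6). We always have $2\chi_{n+1}D_n\le\mu(u_n^2+w_n^2)$.

If $\lim\chi_n>0$, then $\chi_n/\chi_{n+1}\to1$, and $e_n=0$ for large $n$. If $\chi_n\to0$, then $D_n$ is bounded on $\mathcal R$ by (i) and (3.2). In that case $e_n\le2(\chi_n-\chi_{n+1})(D_n)_+$ is summable.

(iii) By (3.6) and convexity of the squared norm,
$$\|x_{n+1}-v\|^2\le(1-\delta_n)\|x_n-v\|^2+\delta_n\|v\|^2+2\gamma_n\chi_nf(y_n,v)+e_n.\tag{3.7}$$
Take $v=x^*$, for which $f(y_n,v)\le0$. Then (3.7) bounds $\{x_n\}$, and (3.6) bounds $u_n$ and $w_n$. □

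The following theorem replaces the constant lower bound of [8, Lemma 3.1].

**Theorem 3.3.** *Assume* (H1), (H2) *and* (H4), *and let $\{\delta_n\}$ be nonincreasing. Then $\chi_n/\delta_n\to\infty$. If $f$ is $\nu$-Hölder, there is $c>0$, depending on the run, such that*
$$\chi_n\ge c\,\delta_n^{1-\nu}\quad\text{for all }n.$$

*Proof.* We may assume $\chi_n\to0$, so that $\mathcal R$ is infinite. We write $\lesssim$ for inequalities up to constants independent of the indices.

*Step 1: each late reduction is by a bounded factor.* Along $\mathcal R$, Lemma 3.2 gives $u_n/\chi_n\to0$. By (3.1), the sequence $\{y_n\}_{n\in\mathcal R}$ is stationary. Hence (H4) provides $\eta,B>0$ with
$$\langle g_n,-y_n\rangle\ge\eta,\qquad\|g_n\|\le B\qquad(n\in\mathcal R\text{ large}).$$
In particular, $\|g_n\|$ is bounded away from zero at these indices. Lemma 3.1 then gives $\chi_nD_n\le2w_n^2$, and therefore
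$$\chi_{n+1}\ge\tfrac\mu4\chi_n\quad\text{for all large }n.\tag{3.8}$$
The step size is constant between reductions and $\delta_n$ is nonincreasing. By (3.8), it suffices to prove both assertions for large $n\in\mathcal R$.

*Step 2: two successive reductions.* Let $m<n$ be successive large elements of $\mathcal R$, and put $\chi=\chi_n$. Then $\chi\le\chi_k\le4\chi/\mu$ for $m\le k\le n$. Define
$$\pi_k=\prod_{j=k}^{n-1}(1-\gamma_j-\delta_j),\qquad\Delta=\sum_{k=m}^{n-1}\pi_{k+1}\delta_k\ge\delta_n.$$
The point $x_n$ is the convex combination of $x_m$, the points $z_k$ and the origin, with respective weights $\pi_m$, $\pi_{k+1}\gamma_k$ and $\Delta$.

The affine function $h(v)=\langle g_n,v-y_n\rangle$ is nonnegative on $C$ and $B$-Lipschitz. Thus
$$h(x_m)\ge-Bu_m,\qquad h(z_k)\ge-Bw_k,\qquad h(0)\ge\eta,\qquad h(x_n)\le Bu_n.$$
Evaluating $h$ on the convex combination, we obtain
$$\eta\Delta\le B\Big(u_n+u_m+\sum_{k=m}^{n-1}\pi_{k+1}\gamma_kw_k\Big).\tag{3.9}$$

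By (3.2), $w_k\to0$. The inequality
$$\operatorname{dist}(x_{k+1},C)\le(1-a)\operatorname{dist}(x_k,C)+w_k+\delta_k\operatorname{dist}(0,C)$$
shows that $\operatorname{dist}(x_k,C)\to0$. By (3.1), $u_k\le\operatorname{dist}(x_k,C)+O(\chi_k)\to0$, and so $w_k=o(\chi_k)$ along the whole sequence. The right side of (3.9) is therefore $o(\chi)$. This proves $\chi_n/\delta_n\to\infty$.

*Step 3: the Hölder case.* Put $\rho=\chi^{1/(1-\nu)}$, so that $u_m,u_n\lesssim\rho$. For $m\le k\le n$, let
$$r_k=\|x_k-y_n\|,\qquad\tilde y_k=P_C(x_k-\chi_kg_n).$$
Since $y_n=P_C(y_n-\chi_kg_n)$ and $P_C$ is firmly nonexpansive,
$$\|\tilde y_k-y_n\|\le r_k,\qquad\langle\tilde y_k-y_n,x_k-y_n\rangle\ge0.\tag{3.10}$$
By (3.1) and (H2),
$$\|y_k-\tilde y_k\|\le\chi_k\Big(\omega(r_k)+Mr_k+M\|y_k-\tilde y_k\|+\omega(u_n)+u_n/\chi\Big).$$
The $r_k$ are bounded and $M\chi_k\le1/2$. Hence
$$\|y_k-\tilde y_k\|\lesssim\chi(r_k+\rho)^\nu\le r_k+\rho.$$
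It follows that $u_k\lesssim r_k+\rho$, and then $w_k\lesssim\chi(r_k+\rho)^\nu$ by (3.2).

Next we bound $r_k$ backwards in time. We have
$$x_{k+1}-y_n=(1-\gamma_k-\delta_k)(x_k-y_n)+\gamma_k(\tilde y_k-y_n)+\gamma_k(z_k-\tilde y_k)-\delta_ky_n.$$
By (3.10), the sum of the first two terms has norm at least $(1-\gamma_k-\delta_k)r_k$. Consequently
$$\pi_kr_k-\pi_{k+1}r_{k+1}\lesssim\pi_{k+1}\big(\chi(r_k+\rho)^\nu+\delta_k\big).$$
Put
$$V=\max_{m\le k\le n}\pi_k(r_k+\rho)\ge\rho,\qquad T=\sum_{k=m}^{n-1}\pi_{k+1}\chi(r_k+\rho)^\nu.$$
Summing the backward estimate and using $r_n=u_n$ gives $V\lesssim\rho+T+\Delta$. From (3.9) we get $\Delta\lesssim\rho+T$.

Since $b<1$ and $\delta_k\to0$, we have $\pi_{k+1}\lesssim\pi_k\le(1-a)^{n-k}$. Thus
$$T\lesssim\chi V^\nu\sum_k\pi_k^{1-\nu}\lesssim\rho^{1-\nu}V^\nu.$$
These estimates give $V\lesssim\rho^{1-\nu}V^\nu$, so $V\lesssim\rho$. Therefore $\delta_n\le\Delta\lesssim\rho=\chi_n^{1/(1-\nu)}$. □

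We call the weights *regular* if, for some constant $K_0\ge0$,
$$\frac{\delta_n}{\gamma_n}-\frac{\delta_{n+1}}{\gamma_{n+1}}\le K_0\delta_n^2\quad\text{for all }n.\tag{3.11}$$
Examples are $\delta_n=\theta(n+2)^{-\alpha}$ with $0<\alpha\le1$, together with $\gamma_n=\tau$ or $\gamma_n=\tau(1-\delta_n)$.

**Theorem 3.4.** *Assume* (H1)–(H4), *and let $\{\delta_n\}$ be nonincreasing. Then $x_n\to x^*$ strongly in each of the following cases:*

(i) *$f$ is $\nu$-Hölder with $\nu>1/2$;*

(ii) *$f$ is monotone and the weights are regular, the modulus $\omega$ being arbitrary.*

*Proof.* Put $\Phi_n=\|x_n-x^*\|^2$. Write $x_{n+1}=(1-\delta_n)v_n$, where $v_n$ is a convex combination of $x_n$ and $z_n$. Expanding the square gives
$$\Phi_{n+1}\le(1-\delta_n)\|v_n-x^*\|^2+2\delta_n\langle x^*,x^*-v_n\rangle+O(\delta_n^2).$$
Apply convexity and (3.6) to the first term. In the second, use $\|v_n-y_n\|\le u_n+w_n$ and Young's inequality. The result is
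$$\Phi_{n+1}\le(1-\delta_n)\Phi_n+2\delta_n\langle x^*,x^*-y_n\rangle-\tfrac{a\kappa}2u_n^2+O(\delta_n^2)+e_n.\tag{3.12}$$

*Case* (i). Theorem 3.3 gives $\delta_n=o(\chi_n^2)$. Put
$$b_n=2\langle x^*,x^*-y_n\rangle-\frac{a\kappa u_n^2}{2\delta_n}.$$
Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it, $u_n^2=O(\delta_n)=o(\chi_n^2)$, so $\{y_n\}$ is stationary by (3.1). By (H3), it has a weak cluster point $p\in S$, and $\langle x^*,x^*-p\rangle\ge\varepsilon/2$. This contradicts $x^*=P_S(0)$. Hence $\limsup b_n\le0$, and Lemma 2.2 gives $\Phi_n\to0$.

*Case* (ii). Put $\varepsilon_n=\delta_n/(\gamma_n\chi_n)$. Theorem 3.3 gives $\varepsilon_n\to0$. By (3.11) and $\chi_{n+1}\le\chi_n$,
$$\varepsilon_n-\varepsilon_{n+1}\le K_0\delta_n^2/\chi_n=o(\delta_n).\tag{3.13}$$
Fix $\varepsilon>0$, take $q=q_\varepsilon$ from Lemma 2.3, and put $Q_n=\|x_n-q\|^2$. Monotonicity and (2.1) give
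$$f(y_n,q)\le-\langle Aq,y_n-q\rangle\le\varepsilon\langle q,y_n-q\rangle.$$
Inserting this into (3.7), we obtain
$$2\delta_n\langle q,q-y_n\rangle\le\frac{\varepsilon_n}{\varepsilon}\big(Q_n-Q_{n+1}+\delta_n\|q\|^2+e_n\big).$$
Let $E_n=\varepsilon_n(\sup_kQ_k-Q_n)/\varepsilon$, so that $0\le E_n\to0$. By (3.13), the right side is at most $E_{n+1}-E_n+o(\delta_n)+e_n$ for large $n$. Now (3.12) yields
$$\Phi_{n+1}-E_{n+1}\le(1-\delta_n)(\Phi_n-E_n)+\delta_n\big(K_1\|q-x^*\|+o(1)\big)+2e_n,$$
where $K_1$ does not depend on $\varepsilon$. Lemma 2.2 gives $\limsup\Phi_n\le K_1\|q_\varepsilon-x^*\|$. Letting $\varepsilon\to0$ completes the proof. □

## 4. Applications

When the origin is feasible, a trivial reformulation of the problem enforces (H4). On $H\times\mathbb R$, put
$$\hat C=C\times(-\infty,1],\qquad\hat f\big((x,s),(y,t)\big)=f(x,y)+s-t.$$

**Corollary 4.1.** *Assume* (H1)–(H3) *and $0\in C$. Let $\{\delta_n\}$ be nonincreasing, and suppose that* (i) *or* (ii) *of Theorem 3.4 holds. Then Algorithm 1, applied to $(\hat f,\hat C)$, converges strongly to $(x^*,1)$.*

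*Proof.* The new operator is $\hat A(x,s)=(Ax,-1)$, and the new solution set is $S\times\{1\}$. Conditions (H1) and (H2), the modulus and monotonicity are all inherited.

If $\{(y_k,s_k)\}$ is stationary, then $\{y_k\}$ is stationary and $s_k=1$ for large $k$. This gives (H3). Taking $v=0$ in (2.2) gives $\limsup\langle Ay_k,y_k\rangle\le0$, so
$$\limsup_k\big\langle\hat A(y_k,s_k),(y_k,s_k)\big\rangle\le-1.$$
Thus (H4) holds, and Theorem 3.4 applies. □

With regular weights, this covers every solvable monotone variational inequality with $0\in C$ and a uniformly continuous operator on $H$. If $0\notin C$, one can move the origin to a point of $C$. The limit is then the solution nearest to that point.

Corollary 4.2 of [8] treats weakly continuous strict pseudocontractions. For maps on $H$, neither strictness nor weak continuity is needed after the reformulation.

**Corollary 4.2.** *Let $B:H\to H$ be uniformly continuous and have a fixed point, and let $A=I-B$ be monotone. Take admissible regular weights with $\{\delta_n\}$ nonincreasing. Starting from $x_0\in H$ and $s_0=1$, put*
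$$y_n=x_n-\chi_nAx_n,\qquad z_n=x_n-\chi_nAy_n,\qquad d_n=\min\{\chi_n,1-s_n\},$$
$$x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_nz_n,\qquad s_{n+1}=(1-\delta_n)s_n+\gamma_nd_n,$$
$$\chi_{n+1}=\chi_n\min\Big\{1,\frac\mu2\Big(1+\frac{\|x_n-y_n\|^2+d_n^2}{\|z_n-y_n\|^2}\Big)\Big\},$$
*with $\chi_{n+1}=\chi_n$ if $z_n=y_n$. Then $\{x_n\}$ converges strongly to the fixed point of $B$ of least norm.*

*Proof.* This is Corollary 4.1 for $C=H$ and $f(x,y)=\langle Ax,y-x\rangle$. The last coordinates of the two auxiliary points both equal $s_n+d_n$. □

## 5. Illustrations of Sharpness

In both examples, $f(x,y)=\langle Ax,y-x\rangle$, and (H2) holds with $M=0$ and $\omega(t)=t+t^\nu$. The numbers $\mu,\nu\in(0,1)$ are arbitrary unless stated otherwise.

We write the first two coordinates as a complex number $X$ and put $P=X-1$. The Mann weights have the form $\gamma_n=\tau_n(1-\delta_n)$, so that
$$x_{n+1}=(1-\delta_n)\big((1-\tau_n)x_n+\tau_nz_n\big).$$
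Here $D_n=\langle Ax_n-Ay_n,z_n-y_n\rangle$. The formulas below for $y_n$ and $z_n$ give $\chi_nD_n=w_n^2$. Hence, when $w_n>0$,
$$\frac{\chi_{n+1}}{\chi_n}=\min\Big\{1,\frac\mu2\Big(1+\frac{u_n^2}{w_n^2}\Big)\Big\}.\tag{5.1}$$

**Example 5.1** (the exponents $1-\nu$ and $1/2$ are sharp). In $\mathbb R^4$, let
$$C=\{(X,s,\zeta):s=1\},\qquad A(X,s,\zeta)=\big(i(X-1),\,-1,\,|1-s|^\nu\big).$$
On $C$, the operator is affine and monotone. We have $S=\{X=1,\ s=1\}$ and $\langle Ap,p\rangle=-1$ on $S$, so (H1)–(H4) hold. Take $x_0=(0,1,0)$, $\chi_0\le1$ and $\delta_n=1/(n+2)$. Every sequence $\tau_n\in[\frac15,\frac13]$ gives admissible weights.

(a) *If $\tau_n=1/4$ for all $n$, then $\chi_n$ has exact order $\delta_n^{1-\nu}$.*

(b) *If $\nu\le1/2$, there is a sequence $\tau_n\in[\frac15,\frac13]$ for which $\limsup\operatorname{dist}(x_n,S)>0$.*

*Proof.* Put $d_n=1-s_n$. The set $H_n$ equals $\{s\le1\}$, $\mathbb R^4$ or $\{s\ge1\}$ according as $d_n<\chi_n$, $d_n=\chi_n$ or $d_n>\chi_n$. In all three cases,
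$$y_n=(X_n-i\chi_nP_n,\ 1,\ \zeta_n-\chi_n|d_n|^\nu),\qquad z_n=(X_n-(i\chi_n+\chi_n^2)P_n,\ 1,\ \zeta_n).$$
Thus $(n+2)d_{n+1}=(1-\tau_n)(n+1)d_n+1$, which gives $1\le(n+1)d_n\le5$ for $n\ge1$. Also,
$$u_n^2=\chi_n^2|P_n|^2+d_n^2+\chi_n^2d_n^{2\nu},\qquad w_n^2\ge\chi_n^2d_n^{2\nu}.\tag{5.2}$$
The numbers $W_n=(n+1)P_n$ satisfy
$$W_{n+1}=q_nW_n-1,\qquad q_n=1-\tau_n(i\chi_n+\chi_n^2),\qquad|q_n|\le1.\tag{5.3}$$

Suppose that $\tau_n=1/4$ for all $n\ge N$, the earlier values being arbitrary. The fixed point of the $n$th map in (5.3) is then $W_n^*=-4/(i\chi_n+\chi_n^2)$. As a function of $\chi\in(0,1]$, it has modulus at most $4/\chi$ and derivative of modulus at most $12/\chi^2$. Since $\chi_n$ is nonincreasing,
$$|W_n|\le|W_N|+|W_N^*|+|W_n^*|+\sum_{k=N}^{n-1}|W_{k+1}^*-W_k^*|\le|W_N|+\frac{20}{\chi_n}.$$
Put $k_n=\chi_n(n+1)^{1-\nu}$. By (5.2),
$$u_n^2/w_n^2\le1+\big(25/k_n+o(1)\big)^2.$$
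Fix $K$, depending only on $\mu$, such that $\vartheta=\frac\mu2\big(2+(26/K)^2\big)<1$. For large $n$, (5.1) gives $\chi_{n+1}\le\vartheta\chi_n$ whenever $k_n\ge K$. Since always $k_{n+1}\le(1+o(1))k_n$, we conclude that
$$\limsup_n\chi_n(n+1)^{1-\nu}\le K.\tag{5.4}$$
Together with Theorem 3.3, this proves (a).

For (b), we alternate two phases indefinitely. First use $\tau_n=1/4$ until reaching a new index $N\ge1$ with $\chi_N\le2KN^{-1/2}$. Such an index exists by (5.4), because $\nu\le1/2$. Then, for $N\le n<2N$, use
$$\tau_n=\frac1{4+\cos t_n},\qquad t_N=0,\qquad t_{n+1}=t_n+\tau_n\chi_n.$$
This defines one admissible sequence of weights. Theorem 3.3 applies to it, so $n\chi_n\to\infty$.

Consider a window $N\le n<2N$. The function $F(t)=\frac{31}8\sin t+\frac14\sin2t$ has derivative $(\cos t-\frac18)(4+\cos t)$. Therefore
$$F(t_{n+1})-F(t_n)=\chi_n\big(\cos t_{n+1}-\tfrac18\big)+O(\chi_n^2).$$
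Divide by $\chi_n$ and sum by parts. As $F$ is bounded and $1/\chi_n$ is nondecreasing,
$$\sum_{n=N}^{2N-1}\cos t_{n+1}=\frac N8+O(1/\chi_{2N})+O(N\chi_N)=\frac N8+o(N).\tag{5.5}$$

On the other hand, $|q_n-e^{-i\tau_n\chi_n}|\le\chi_n^2$. Multiplying (5.3) by $e^{it_{n+1}}$ and summing gives
$$\Big|\sum_{n=N}^{2N-1}e^{it_{n+1}}\Big|\le(2+N\chi_N^2)\max_{N\le n\le2N}|W_n|\le(2+4K^2)(2N+1)\max_{N\le n\le2N}|P_n|.$$
Comparison with (5.5) yields $\limsup|P_n|\ge1/\big(16(2+4K^2)\big)$, which proves (b). □

Part (b) also shows that regularity of the weights cannot be dropped from Theorem 3.4(ii).

This example satisfies every printed hypothesis of [8, Theorem 3.2], where (1.1) is imposed only on $C$. That theorem is therefore false as printed. Its proof applies (1.1) to iterates outside $C$, so (1.1) should be imposed on all of $H$.

**Example 5.2** (the sign condition must be strict). In $\mathbb R^3$, write $X=\xi+i\sigma$ and let
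$$C=\{(X,\zeta):\sigma\ge0\},\qquad A(X,\zeta)=\big(i(X-1),\,\zeta_+^\nu\big).$$
This operator is monotone on the whole space. We have $0\in C$, $S=\{\xi\ge1,\ \sigma=0,\ \zeta\le0\}$, and $\langle Ap,p\rangle=0$ on $S$. Take the regular weights
$$\delta_n=\frac\theta{n+2},\qquad\tau_n=\tau,\qquad0<\theta<1,\quad0<\tau\le1-\frac\theta2.$$
They include both choices made in [8, Section 5].

*There is $\zeta_0>0$ such that, for $x_0=(0,\zeta_0)$ and all sufficiently small $\chi_0$, we have $\operatorname{dist}(x_n,S)\ge3/4$ infinitely often.*

Any prescribed $\chi_0$ can be accommodated by scaling $A$. By Corollary 4.1, the same algorithm with the same parameters converges once the extra variable is added.

*Proof.* The orbit repeatedly returns close to the origin, travels along an arc to $S$, and has its step size cut there.

*Step 1: the iteration.* Assume $\chi_0^2\le1-\tau$. Call step $n$ *free* if $\sigma_n\ge\chi_n(\xi_n-1)$, and a *contact* step otherwise. For $\sigma_n\ge0$, the $X$-coordinates of $y_n$ and $z_n$ are, respectively,
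$$\begin{array}{lll}X_n-i\chi_nP_n,&X_n-(i\chi_n+\chi_n^2)P_n&\text{in a free step},\\ \xi_n+\chi_n\sigma_n,&\xi_n&\text{in a contact step}.\end{array}$$
By induction,
$$\sigma_n\ge0,\qquad|P_n|\le1,\qquad|X_{n+1}|\le(1-\delta_n)|X_n|+2\chi_n.\tag{5.6}$$

The last coordinates of $y_n$ and $z_n$ are $\zeta_n'=\zeta_n-\chi_n\zeta_n^\nu$ and $\zeta_n-\chi_n(\zeta_n')_+^\nu$. The latter equals $\zeta_n$ if $\zeta_n\le\chi_n^{1/(1-\nu)}$, and lies in $(0,\zeta_n)$ otherwise. Thus $\zeta_n$ is positive and decreasing.

Put $\Lambda_n=\prod_{k<n}(1-\delta_k)^{-1}$, which is asymptotic to a positive multiple of $n^\theta$. Another induction gives
$$\Lambda_n\zeta_n\ge\min\{\zeta_0,(1-\tau)\chi_n^{1/(1-\nu)}\}.\tag{5.7}$$

*Step 2: the arc.* Let $\bar X(0)=0$, and for $t>0$ define
$$\bar X(t)=\bar\xi(t)+i\bar\sigma(t)=i\int_0^t(r/t)^\theta e^{-i(t-r)}\,dr.$$
Then $\bar X'=-i(\bar X-1)-\theta\bar X/t$. Integration by parts gives
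$$\bar X(t)-1=-\theta t^{-\theta}\int_0^tr^{\theta-1}e^{-i(t-r)}\,dr.$$
Since $\theta<1$, we have $\int_0^tr^{\theta-1}\sin r\,dr>0$ for all $t>0$. It follows that $\bar X$ never equals $1$ and that $\bar\sigma(2\pi)<0$. Also, $\bar\sigma>0$ on $(0,\pi]$.

At the first positive zero $t'$ of $\bar\sigma$, we have $1-\bar\xi(t')=\bar\sigma'(t')\le0$. Since $\bar X(t')\ne1$, this inequality is strict. We can therefore choose $t''>t'$ and $c\in(0,1)$ such that $\bar\sigma(t'')<0$ and $\bar\xi>1+2c$ on $[t',t'']$.

By compactness, there is $\varepsilon_1\in(0,1/8]$ with $\bar\sigma(t'')<-5\varepsilon_1$ such that every $X$ within $4\varepsilon_1$ of $\bar X([0,t''])$ satisfies
$$|X-1|>\varepsilon_1,\quad\text{and one of}\quad\xi<1,\quad\sigma>\varepsilon_1,\quad\xi>1+2c.\tag{5.8}$$

Choose an integer $J\ge2$ with $4J^{-\theta}\le\varepsilon_1$, and put $\varepsilon=\varepsilon_1/(2J)$. Then choose $\varepsilon_2\in(0,1)$ and $\zeta_0>0$ so that
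$$\frac\mu2\big(1+(1-\varepsilon_2^\nu)^{-2}\big)<\frac{1+\mu}2,\qquad\zeta_0^{1-\nu}\le\frac c{20}(1-\nu)\tau\varepsilon_2^\nu\varepsilon.\tag{5.9}$$

Call $m$ a *rest time* if $m\chi_m\le\varepsilon$. We show that every sufficiently large rest time $m$ is followed by an index with $|X_n|\le1/4$, and then by another rest time. All $o(1)$ terms below refer to $m\to\infty$ and are uniform in $\chi_0$. A small $\chi_0$ supplies the first large rest time, so this will prove the assertion.

*Step 3: return and flight.* Put $\ell=Jm$ and $\chi=\chi_\ell$. By (5.6),
$$|X_\ell|\le2\Lambda_m/\Lambda_\ell+2J\varepsilon\le2\varepsilon_1\le\tfrac14,\qquad\ell\chi\le\varepsilon_1.$$
Put $t_n=\tau\chi n$ and $q=1-\tau(i\chi+\chi^2)$. As long as steps $\ell,\dots,n-1$ are free and are not reductions,
$$X_n=q^{n-\ell}\frac{\Lambda_\ell}{\Lambda_n}X_\ell+(1-q)\sum_{k=\ell}^{n-1}q^{n-1-k}\frac{\Lambda_k}{\Lambda_n}.$$
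For $t_n\le t''$, we have uniformly
$$\Lambda_k/\Lambda_n=(k/n)^\theta+o(1),\qquad q^{n-1-k}=e^{-i(t_n-t_k)}+o(1).$$
Up to $o(1)$, the second term is thus a Riemann sum for the part of $\bar X(t_n)$ over $[t_\ell,t_n]$. The integrand has modulus at most $1$ and uniformly bounded variation. Hence
$$|X_n-\bar X(t_n)|\le3\varepsilon_1+o(1)\le4\varepsilon_1.\tag{5.10}$$

If step $n$ is also free, then $u_n\ge\chi|P_n|>\varepsilon_1\chi$. By Lemma 3.2(i) it is not a reduction, and the induction continues. But (5.10) cannot persist up to $t''$, because $\sigma_n\ge0$. So there is a first contact step $n_1\ge\ell$, with $t_{n_1}\le t''$. At this step $\xi_{n_1}>1$ and $\sigma_{n_1}<\chi<\varepsilon_1$, so (5.8) gives $\xi_{n_1}>1+2c$.

*Step 4: a new rest time.* Put $n_2=\lfloor(1+c/2)n_1\rfloor$, and suppose that $[n_1,n_2]$ contains no rest time. Then
$$\frac{\varepsilon}{2n_1}\le\chi_k\le\frac{t''}{\tau n_1}\qquad(n_1\le k\le n_2).\tag{5.11}$$
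A contact step multiplies $\sigma_k$ by at most $1-\tau$ and lowers $\xi_k$ by at most $2/n_1$. Thus $\xi_k>1+c$ on this interval while contact lasts.

Contact lasts throughout the interval. Indeed, if contact step $k$ is not a reduction, then
$$\sigma_{k+1}<(1-\tau)\chi_k(\xi_k-1)\le\chi_{k+1}(\xi_{k+1}-1).$$
If it is a reduction, then $\sigma_{k+1}\le u_k=o(1/n_1)<c\chi_{k+1}$, by Lemma 3.2(i) and (5.11).

The second half of $[n_1,n_2)$ contains at least $cn_1/5$ steps. On it, $\sigma_k$ is exponentially small in $n_1$. By (5.7) and (5.11), $\chi_k\zeta_k^\nu$ is at least a fixed negative power of $n_1$. Hence $u_k=(1+o(1))\chi_k\zeta_k^\nu$. We count these steps in two groups.

If $\zeta_k'\le\varepsilon_2\zeta_k$, then $w_k\ge(1-\varepsilon_2^\nu)\chi_k\zeta_k^\nu$. By (5.1) and (5.9), $\chi_{k+1}\le\frac{1+\mu}2\chi_k$. By (5.11), only $O(1)$ such steps can occur.

If $\zeta_k'>\varepsilon_2\zeta_k$, then concavity of $t^{1-\nu}$ gives
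$$\zeta_{k+1}^{1-\nu}\le\zeta_k^{1-\nu}-(1-\nu)\tau\varepsilon_2^\nu\chi_k.$$
By (5.9) and (5.11), at most $cn_1/10$ such steps can occur.

For large $n_1$, the two counts total less than $cn_1/5$. This contradiction produces the required rest time. □

Two cases remain undecided for the algorithm applied without reformulation. The first is that of pseudomonotone, nonmonotone problems with regular weights and $\nu\le1/2$. The second is that of problems with $\langle Ap,p\rangle>0$ on $S$.
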